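\documentclass[letterpaper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{pb}{Problem (BHD$_\infty$)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Id}{\mathbb{I}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\norme}[1]{\left\Vert #1\right\Vert}
\newcommand{\re}{\operatorname{Re}}

\title{\Large\bf Robust global stabilization of linear systems with bounds on all the derivatives of the feedback: exact thresholds and decay rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We consider stabilizable linear time-invariant (LTI) systems with no eigenvalue in the open right half-plane and at least one on the imaginary axis. For \emph{every} $j\in\N$, the $j$-th time derivative of the control must stay below a prescribed value $R_j$ along all trajectories. We prove that a $C^\infty$ static feedback can meet these bounds, and stabilize the system globally with a linear gain from small disturbances, if and only if $R_j^{1/j}/\log j\to\infty$. For controllable systems and feedback laws of class $C^r$, the supremum of the achievable local exponential decay rates is exactly $\frac{\pi}{r}\liminf R_j^{1/j}/\log j$. We also determine when the feedback can be linear near the origin and, if all the eigenvalues are on the imaginary axis, the supremum of the rates achievable by real analytic feedback.

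\section{Introduction}
An actuator limits both the size of a control signal and the speed at which it varies. This paper studies what such limits cost when they bear on all the derivatives of the signal.

For the system $\dot x=Ax+Bu$, the case of a bound on $u$ alone is classical. Global stabilization is possible exactly when $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part \cite{SSY}. A saturated linear law is not enough in general \cite{Fuller}, and one uses instead nested saturations \cite{Teel,SSY} or state-dependent gains \cite{Meg}. The design of \cite{SSY} also has a robustness property, called $SISS_L$: small disturbances eventually produce proportionally small states. Recent work on bounded controls includes \cite{Chi,WCM,XZ}.

A bound on $\dot u$ was added in \cite{Lin,FP}, among others. Laporte, Chaillet and Chitour then treated bounds on the first $p$ derivatives, for integrator chains and skew-symmetric systems in \cite{LCC0,LCC1} and for general systems in \cite{LCC}. They proved that finitely many bounds never create a new obstruction: whatever their values, an $SISS_L$-stabilizing static feedback respects them. The case of infinitely many bounds $(R_j)_{j\in\N}$ is left open in \cite{LCC0} and \cite{LCC}, and we know of no later treatment in the literature.

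We determine exactly when the existence result of \cite{LCC} remains true for $p=\infty$. The answer is governed by
$$\Lambda=\pi\liminf_{j\to\infty}\frac{R_j^{1/j}}{\log j}.$$
Leave aside the trivial case where $A$ is Hurwitz. We show that a feedback of class $C^r$ which respects the bounds and gives the local exponential decay rate $\alpha$ must satisfy
$$r\,\alpha\le\Lambda .$$
Smoothness with respect to the state and speed of convergence thus draw on one budget. For controllable systems, every pair $(r,\alpha)$ with $0<r\alpha<\Lambda$ is achieved by an $SISS_L$-stabilizing static feedback. The constant depends neither on the dimension, nor on the number of inputs, nor on the Jordan structure. A $C^\infty$ solution exists if and only if $\Lambda=\infty$. Two further thresholds, also exact, govern feedback laws that are linear near the origin and, for systems with imaginary spectrum, real analytic feedback laws. Unlike those of \cite{LCC}, our feedback laws are defined implicitly.

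The construction does not estimate the derivatives one after the other. We describe all closed-loop trajectories by a single matrix-valued solution of the plant, convolve it in time with a kernel adapted to $(R_j)$, and show that the result is again the set of trajectories of a static feedback. The starting solution uses nested ellipsoids and weighted Gramians, ideas found in \cite{Kor,Meg,Kom}. The obstruction comes from the fact that, under a $C^r$ feedback, the control is a finite sum of exponential terms up to an error of order nearly $e^{-r\alpha t}$. The function theory we need on both sides is of a classical kind, in the line of Mandelbrojt \cite{Man} and Fuchs \cite{Fuchs}; see \cite{Koo}, and \cite{Neyt} for recent related results. We prove the versions that we use.

Section~\ref{sec:main} states the problem and the three theorems. Section~\ref{sec:red} reduces them to three propositions. Propositions~\ref{prop:obs} and~\ref{prop:obsan} give the obstructions and Proposition~\ref{prop:cons} gives the construction. The Appendix lists the classical results we quote and contains the proofs of the technical lemmas.

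\paragraph{Notations:} We use $\norme{\cdot}$ for the Euclidean norm and the induced matrix norm, $\mathbb S$ for the unit sphere of $\R^n$ and $\Id$ for the identity. We set $t_\pm:=\max(\pm t,0)$. An eigenvalue is \emph{critical} if its real part is zero. An \emph{exponential polynomial} is a finite sum of terms $t^le^{\zeta t}v$, with $l\in\N$, $\zeta\in\mathbb C$ and $v$ a vector. We write $\hat f(s):=\int_\R e^{st}f(t)\,dt$. The letters $c$ and $C$ denote positive constants, which may change from line to line and never depend on time or on the order of differentiation $j$.

\section{Problem statement and main results}\label{sec:main}
Consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
under the following assumption.
\begin{itemize}
\item[(H)] The pair $(A,B)$ is stabilizable, $A$ has no eigenvalue with positive real part, and $A$ has at least one critical eigenvalue.
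\end{itemize}
The first two conditions are necessary for global stabilization by bounded controls. If the third fails, $u=0$ is a solution. Throughout the paper, $R=(R_j)_{j\in\N}$ is an arbitrary sequence of positive numbers.

\begin{defi}[feedback law bounded by $R$]
A map $\nu\in C^1(\R^n,\R^m)$ with $\nu(0)=0$ is \emph{bounded by $R$} if, along every trajectory of $\dot x=Ax+B\nu(x)$, the signal $U(t):=\nu(x(t))$ is of class $C^\infty$ and $\sup_{t\ge0}\norme{U^{(j)}(t)}\le R_j$ for all $j\in\N$.
\end{defi}

When $\nu$ is of class $C^\infty$, this is \cite[Definition 1]{LCC} with $p=\infty$. Since $\nu$ is bounded, trajectories exist for all real times. Since every point is an initial condition, \emph{the bounds hold on all of $\R$}.

\begin{defi}[$SISS_L$-stabilizing feedback, \cite{SSY,LCC}]
The feedback $\nu$ is \emph{$SISS_L$-stabilizing} if the origin of $\dot x=Ax+B\nu(x)$ is globally asymptotically stable and there exist $\Delta,N>0$ with the following property. If $\delta\in(0,\Delta]$ and $e$ is a bounded measurable signal with $\norme{e(t)}\le\delta$ for large $t$, then every solution of $\dot x=Ax+B\nu(x)+e$ satisfies $\norme{x(t)}\le N\delta$ for large $t$.
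\end{defi}

\begin{pb}
Find an $SISS_L$-stabilizing feedback law for \eqref{sys} which is bounded by $R$.
\end{pb}

We call such a feedback law a \emph{solution}. Its \emph{decay rate} is
$$\alpha(\nu):=\min\{-\re\zeta:\ \zeta\text{ is an eigenvalue of }A+B\nu'(0)\}.$$
The next fact is proved in the Appendix.

\begin{lem}\label{lem:hur}
Every solution satisfies $\alpha(\nu)>0$.
\end{lem}

Let $\alpha_0\in(0,\infty]$ be the minimum of $-\re\zeta$ over the uncontrollable eigenvalues $\zeta$ of $(A,B)$, with $\alpha_0=\infty$ for a controllable pair. Clearly $\alpha(\nu)\le\alpha_0$. To the sequence $R$ we attach the following quantities, all with values in $[0,\infty]$:
$$M(y):=\sup_{j\in\N}\log\frac{R_0|y|^j}{R_j},\qquad I(\rho):=\int_1^\rho\frac{M(y)}{y^2}\,dy,$$
$$\Lambda:=\pi\liminf_{j\to\infty}\frac{R_j^{1/j}}{\log j},\qquad \Lambda_{\rm an}:=\frac\pi2\liminf_{\rho\to\infty}\frac{\log\rho}{I(\rho)}.$$
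The condition $I(\infty)<\infty$ is the Denjoy--Carleman condition of non-quasi-analyticity.

\subsection{Smooth case}
\begin{theo}[Smooth feedback]\label{th:smooth}
Assume (H).
\begin{itemize}
\item[i)] Problem (BHD$_\infty$) has a solution of class $C^\infty$ if and only if $R_j^{1/j}/\log j\to\infty$.
\item[ii)] It has a solution of class $C^\infty$ which is linear near the origin if and only if $I(\infty)<\infty$.
\end{itemize}
In both cases, if the condition holds and $(A,B)$ is controllable, then $\nu'(0)$ can be any matrix $K$ such that $A+BK$ is Hurwitz.
\end{theo}

Any finite list $(R_0,\dots,R_p)$ can be continued into a sequence satisfying these conditions. Theorem~\ref{th:smooth} therefore contains the solvability of the problem studied in \cite{LCC}, for any number of inputs.

\subsection{Finitely differentiable case}
\begin{theo}[Smoothness against decay rate]\label{th:rate}
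Assume (H) and let $r\ge1$ be an integer.
\begin{itemize}
\item[i)] Every solution of class $C^r$ satisfies $r\,\alpha(\nu)\le\Lambda$.
\item[ii)] If $0<\lambda<\Lambda/r$ and $\lambda\le\alpha_0$, there is a solution of class $C^r$ with $\alpha(\nu)=\lambda$.
\item[iii)] Suppose that all the eigenvalues of $A$ are critical, and let $A+BK$ be Hurwitz. A solution of class $C^r$ with $\nu'(0)=K$ exists if all the eigenvalues of $A+BK$ have real part greater than $-\Lambda/r$. None exists if one of them has real part less than $-\Lambda/r$.
\end{itemize}
\end{theo}

Item iii) is a pole placement theorem. The bounds confine the closed-loop poles to a vertical strip, and put no restriction on their imaginary parts.

\subsection{Analytic case}
The feedback laws of \cite{LCC} are real analytic. This class has its own threshold.

\begin{theo}[Analytic feedback]\label{th:an}
Assume (H).
\begin{itemize}
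\item[i)] If all the eigenvalues of $A$ are critical, every solution which is real analytic near the origin satisfies $\alpha(\nu)\le\Lambda_{\rm an}$.
\item[ii)] If $0<\lambda<\Lambda_{\rm an}$ and $\lambda\le\alpha_0$, there is a solution, real analytic on $\R^n$, with $\alpha(\nu)=\lambda$.
\end{itemize}
\end{theo}

For a controllable system with only critical eigenvalues, the three theorems give the following suprema of $\alpha(\nu)$. Here $\ell>0$, and ``none'' means that the class contains no solution.
\begin{center}
\begin{tabular}{l|cccc}
$R_j$ & $C^r$ & $C^\infty$ & analytic & linear near $0$\\ \hline
$\ell^j$ & none & none & none & none\\
$(\ell\log(j+2))^j$ & $\pi\ell/r$ & none & none & none\\
$(j!)^s$, $0<s<1$ & $\infty$ & $\infty$ & none & none\\
$\ell^j\,j!$ & $\infty$ & $\infty$ & $\pi\ell/2$ & none\\
$(j!)^s$, $s>1$ & $\infty$ & $\infty$ & $\infty$ & $\infty$
\end{tabular}
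\end{center}
We do not study whether the finite suprema are attained.

\begin{remark}
The robustness requirement matters. For $\dot x=u$, take a smooth function $x_0$ with $\dot x_0<0$, equal to $-t$ for $t\le-2$ and to $t^{-1/2}$ for $t\ge1$. Convolve it with a Schwartz probability density whose Fourier transform is supported in $[-\ell,\ell]$, call the result $x$, and set $\nu(\pm x(t)):=\pm\dot x(t)$. The function $x$ has a termwise differentiable asymptotic expansion in odd powers of $\sigma=t^{-1/2}$. Hence $\nu$ is smooth, and the closed loop is conjugate to $\dot\sigma=-\sigma^3/2$ near the origin. It is globally asymptotically stable, and $|U^{(j)}|\le C\ell^j$ by Bernstein's inequality. Such non-robust stabilizers are not classified here.
\end{remark}

\section{Proof of the main results}
\subsection{Reduction of the proofs of Theorems \ref{th:smooth}--\ref{th:an} to Propositions \ref{prop:obs}--\ref{prop:cons}}\label{sec:red}

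\begin{propo}\label{prop:obs}
Let $F:\R^d\to\R^d$ and $g:\R^d\to\R^m$ be of class $C^r$, $r\ge1$, and vanish at the origin. Let $x:\R\to\R^d$ solve $\dot x=F(x)$, with $x(t)=O(e^{-\alpha t})$ as $t\to+\infty$ for some $\alpha>0$. Suppose that $U:=g\circ x$ is smooth and that $\norme{U^{(j)}}\le R_j$ on $\R$ for all $j$. Then $U\equiv0$ in each of the following cases:
\begin{itemize}
\item[a)] $r\alpha>\Lambda$;
\item[b)] $F$ and $g$ are linear near the origin and $I(\infty)=\infty$.
\end{itemize}
\end{propo}

No structure is assumed on $F$. Hence the bound $r\alpha\le\Lambda$ also holds for finite-dimensional dynamic controllers of class $C^r$, provided that the closed loop is complete and that all its trajectories obey the bounds.

\begin{propo}\label{prop:obsan}
Suppose that all the eigenvalues of $A$ are critical, and let $\nu$ be a solution which is analytic near the origin. Then all the eigenvalues of $A+B\nu'(0)$ have real part at least $-\Lambda_{\rm an}$.
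\end{propo}

\begin{propo}\label{prop:cons}
Let $(A,B)$ be controllable and $\lambda>0$. Suppose that the real parts of the eigenvalues of $A$ lie in $(-\lambda,0]$ and that those of $A+BK$ lie in $[-\lambda,0)$. Then there is a solution with $\nu'(0)=K$ which is
\begin{itemize}
\item[a)] of class $C^r$, if $r\lambda<\Lambda$;
\item[b)] of class $C^\infty$, if $\Lambda=\infty$;
\item[c)] of class $C^\infty$ and linear near the origin, if $I(\infty)<\infty$;
\item[d)] real analytic, if $\lambda<\Lambda_{\rm an}$ and the eigenvalues of $A+BK$ are simple with real part $-\lambda$.
\end{itemize}
\end{propo}

We first deduce the necessity statements. Let $\nu$ be a solution of class $C^r$. By Lemma~\ref{lem:hur} and global attractivity, every trajectory is $O(e^{-\alpha t})$ for each $\alpha\in(0,\alpha(\nu))$. As $A$ is not Hurwitz, some control signal is nonzero. Proposition~\ref{prop:obs} a) then gives $r\alpha(\nu)\le\Lambda$, which is Theorem~\ref{th:rate} i). If $\nu$ is of class $C^\infty$, this holds for all $r$, so $\Lambda=\infty$. If $\nu$ is linear near the origin, Proposition~\ref{prop:obs} b) gives $I(\infty)<\infty$. Theorem~\ref{th:an} i) follows from Proposition~\ref{prop:obsan}.

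In the setting of Theorem~\ref{th:rate} iii), suppose that $A+B\nu'(0)$ has an eigenvalue with real part less than $-\Lambda/r$. By (R4) in the Appendix, some nonzero trajectory is $O(e^{-\alpha t})$ with $r\alpha>\Lambda$. Its control vanishes by Proposition~\ref{prop:obs}. This is impossible, since no nonzero solution of $\dot x=Ax$ tends to zero.

We turn to sufficiency. The statements with a prescribed gain $K$ follow directly from Proposition~\ref{prop:cons}; note that a stabilizable pair with only critical eigenvalues is controllable. For the others, fix a finite $\lambda\in(0,\alpha_0]$. Split the system as $\dot x_i=A_ix_i+B_iu$, $i=1,2$, where $A_1$ carries the eigenvalues with real part at most $-\lambda$ and $A_2$ the remaining ones. The pair $(A_2,B_2)$ is controllable and has positive dimension. Choose $K$ so that $A_2+B_2K$ has simple eigenvalues with real part $-\lambda$, and let $\nu(x_2)$ be given by Proposition~\ref{prop:cons}. Since $A_1$ is Hurwitz and $\norme{\nu(x_2)}\le C\norme{x_2}$, this is a solution for the whole system, and $\alpha(\nu)=\lambda$. It remains to prove the three propositions.

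\subsection{Proof of Proposition \ref{prop:obs}}
We rely on a uniqueness lemma proved in the Appendix.

\begin{lem}\label{lem:uniq}
Let $f\in C^\infty(\R,\mathbb C)$ satisfy $|f^{(j)}|\le CR_j$ on $\R$ for all $j$. If $f(t)=O(e^{-at})$ as $t\to+\infty$ for some $a>\Lambda$, then $f\equiv0$.
\end{lem}

Consider case a) and set $J:=F'(0)$. Choose $\beta\in(\Lambda/r,\alpha)$ so that none of $-\beta,\dots,-r\beta$ is the real part of an eigenvalue of $J$. We claim that, for $1\le k\le r$, there is an exponential polynomial $P_k$ such that
\begin{equation}\label{eq:exp}
x(t)=P_k(t)+O(e^{-k\beta t}),\qquad t\to+\infty.
\end{equation}
For $k=1$, take $P_1=0$. Assume \eqref{eq:exp} for some $k<r$. Write $F(x)=Jx+Q(x)+O(\norme{x}^r)$, where $Q$ is a polynomial without constant or linear terms. Both $x$ and $P_k$ are $O(e^{-\beta t})$, so
$$\dot x-Jx=Q(P_k)+O(e^{-(k+1)\beta t}).$$
The solutions of $\dot y-Jy=Q(P_k)$ are exponential polynomials. Since $J+(k+1)\beta\,\mathbb I_d$ has no critical eigenvalue, the linear equation forced by the remainder has a solution which is $O(e^{-(k+1)\beta t})$. This proves the claim.

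Taylor's formula for $g$ now gives $U=P+O(e^{-r\beta t})$ with $P$ an exponential polynomial. In case b), we have $U=P$ for large $t$, again with $P$ an exponential polynomial. In both cases $P$ tends to zero, so its exponents $\zeta$ have negative real parts.

Let $\mathcal T$ be the shift $\mathcal TU(t):=U(t+1)$. Take a monic polynomial $q$ whose roots are the numbers $e^{\zeta}$, with multiplicities so large that $q(\mathcal T)P=0$. The function $f:=q(\mathcal T)U$ satisfies $\norme{f^{(j)}}\le CR_j$. In case a) it is $O(e^{-r\beta t})$, so $f\equiv0$ by Lemma~\ref{lem:uniq}. In case b) it vanishes for large $t$, so $f\equiv0$ by (R3).

Each sequence $(U(t+k))_{k\in\mathbb Z}$ thus solves a linear recurrence whose characteristic roots lie in $0<|z|<1$. A nonzero solution would be unbounded as $k\to-\infty$. Hence $U\equiv0$.

\subsection{Proof of Proposition \ref{prop:obsan}}
Set $K:=\nu'(0)$. Let $\zeta$ be an eigenvalue of $A+BK$ with smallest real part $-\lambda<0$, and $v$ an eigenvector. Then $Kv\ne0$, as $\zeta$ is not an eigenvalue of $A$. No number $k\zeta+l\bar\zeta$ with $k+l\ge2$ is an eigenvalue of $A+BK$, so (R5) provides trajectories $P(e^{\zeta t}z)$. Fix a small $z_0>0$, and let $U_\phi$ be the control of the trajectory issued from $P(z_0e^{i\phi})$. The average $\frac1{2\pi}\int_0^{2\pi}e^{-i\phi}U_\phi(t)\,d\phi$ retains only the monomials $z^{k+1}\bar z^k$ of $\nu\circ P$. One of its components $f$ therefore satisfies $|f^{(j)}|\le R_j$ on $\R$ and
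\begin{equation}\label{eq:dir}
f(t)=\sum_{k\ge0}a_ke^{(\zeta-2k\lambda)t}\quad(t\ge0),\qquad \sum_k|a_k|<\infty,\qquad a_0\ne0.
\end{equation}
Lemma~\ref{lem:uniq} gives $\Lambda\ge\lambda$. In particular $R_j^{1/j}\to\infty$.

Since $|\zeta-2k\lambda|^j\le C^je^{kj}$, we have $|f^{(j)}(t)|\le C^{j+1}e^{-\lambda t}$ for $t\ge j/\lambda$. Fix $\eps\in(0,\lambda)$ and set $q:=e^{-\eps/\lambda}$. Using the bound $R_j$ for $t\le j/\lambda$, we get $\int_\R e^{\eps t}|f^{(j)}(t)|\,dt\le Cq^{-j}R_j$. We integrate by parts $j$ times and minimize over $j$ to obtain
\begin{equation}\label{eq:line}
|\hat f(\eps+iy)|\le Ce^{-M(qy)}.
\end{equation}
By \eqref{eq:dir}, $\hat f$ extends meromorphically to $\re s>0$ as
$$\hat f(s)=\int_{-\infty}^0e^{st}f(t)\,dt+\sum_{k\ge0}\frac{a_k}{2k\lambda-\zeta-s}.$$
Thus $\Psi(s):=\hat f(s)\sin\frac{\pi(s+\zeta)}{2\lambda}$ is holomorphic there, is nonzero at $-\zeta$, and satisfies $|\Psi(s)|\le Ce^{\pi|\operatorname{Im}s|/(2\lambda)}$ for $\re s\ge\eps$. Apply (R2) to $\Psi(\eps+\cdot)$ and use \eqref{eq:line}:
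$$\int_1^\rho\Big(\frac1{y^2}-\frac1{\rho^2}\Big)M(qy)\,dy\le\frac{\pi}{2\lambda}\log\rho+C.$$
Keeping only $y\le\eta\rho$, with $\eta\in(0,1)$, gives $(1-\eta^2)\,q\limsup I(\rho)/\log\rho\le\pi/(2\lambda)$. Letting $\eta$ and $\eps$ tend to zero yields $\lambda\le\Lambda_{\rm an}$.

\subsection{Proof of Proposition \ref{prop:cons}}
We first explain how a matrix-valued trajectory defines a feedback. We then build one such trajectory, filter it, and study the resulting feedback at the origin.

\subsubsection{Frames and their feedback laws}
\begin{defi}[frame]
A \emph{frame} is a pair of smooth maps $X:\R\to GL_n(\R)$ and $V:\R\to\R^{m\times n}$ such that $\dot X=AX+BV$, the maps $V$ and $G:=X^{-1}\dot X$ are bounded, and
\begin{equation}\label{eq:frame}
G(t)+G(t)^T\le-\frac{c}{1+t_-}\,\Id\quad(t\in\R),\qquad \norme{X(t)^{-1}}\le\frac{C}{1+|t|}\quad(t\le0).
\end{equation}
\end{defi}

For a frame, $\frac{d}{dt}XX^T=X(G+G^T)X^T$, so $X(t)\to0$ as $t\to+\infty$. For $x\ne0$, the vector $y=X(t)^{-1}x$ solves $\dot y=-Gy$. Its norm therefore increases from $0$ to $\infty$ with positive derivative. Hence $(\tau,\theta)\mapsto X(\tau)\theta$ is a diffeomorphism from $\R\times\mathbb S$ onto $\R^n\setminus\{0\}$, and $x\to0$ corresponds to $\tau\to+\infty$. Differentiating $x=X(\tau)\theta$ gives
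\begin{equation}\label{eq:coord}
d\tau=\frac{\theta^TX(\tau)^{-1}dx}{\theta^TG(\tau)\theta},\qquad d\theta=X(\tau)^{-1}dx-G(\tau)\theta\,d\tau .
\end{equation}
The \emph{feedback of the frame} is defined by
\begin{equation}\label{eq:nu}
\nu(X(\tau)\theta):=V(\tau)\theta,\qquad\nu(0):=0.
\end{equation}
It is smooth away from the origin. The curves $t\mapsto X(\tau+t)\theta$ are closed-loop trajectories, with controls $V(\tau+t)\theta$.

\begin{lem}\label{lem:siss}
If the feedback of a frame is of class $C^1$ and $A+B\nu'(0)$ is Hurwitz, then it is $SISS_L$-stabilizing.
\end{lem}
\begin{proof}
All trajectories tend to the origin, which is stable by linearization. On some neighbourhood of the origin, a positive definite quadratic form $\mathcal L$ satisfies $\dot{\mathcal L}\le-c\mathcal L+C\norme{e}^2$ along $\dot x=Ax+B\nu(x)+e$. Choose $\tau_0$ so that $\mathcal O:=\{\tau\ge\tau_0\}\cup\{0\}$ lies in this neighbourhood. By \eqref{eq:frame} and \eqref{eq:coord}, $\dot\tau\ge1-C\norme e$ whenever $\tau\le\tau_0$. If $\norme{e}$ is eventually at most $\delta\le1/(2C)$, every solution thus enters $\mathcal O$ and eventually stays there. The inequality for $\mathcal L$ then gives $\norme{x(t)}\le N\delta$ for large $t$.
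\end{proof}

\subsubsection{An initial frame}
Choose an invertible $X_0$ such that $G_0:=X_0^{-1}(A+BK)X_0$ satisfies $G_0+G_0^T<0$. In case d), choose it so that $G_0=-\lambda\Id+S$ with $S$ skew-symmetric. In the other cases set $S:=0$.

\begin{lem}\label{lem:base}
There is a frame with $\dot V$ bounded such that $X(t)=X_0e^{G_0t}$ and $V(t)=KX(t)$ for $t\ge0$.
\end{lem}
\begin{proof}
By controllability, there is a smooth solution $(X_1,V_1)$ of $\dot X_1=AX_1+BV_1$ which vanishes for $t\le-2$ and satisfies $X_1=X_0e^{G_0t}$, $V_1=KX_1$ for $t\ge-1$. Let $w(t):=|t|e^{1/t}$ for $t<0$ and $w(t):=0$ for $t\ge0$. This function is smooth, $\dot w$ is bounded, and $\dot w\le-w/|t|$ for $t<0$. Set
$$W_2(t):=\int_0^\infty w(t+s)\,e^{-As}BB^Te^{-A^Ts}\,ds .$$
Then $\dot W_2=AW_2+W_2A^T-wBB^T$. Moreover $W_2=0$ for $t\ge0$, while $W_2>0$ and $\dot W_2\le-W_2/|t|$ for $t<0$. For a large constant $\mu$, define
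$$W:=X_1X_1^T+2\mu W_2,\qquad Y:=V_1X_1^T-\mu wB^T .$$
We have $W>0$ and $\dot W=AW+WA^T+BY+Y^TB^T$. The inequality $\dot W<0$ holds outside $[-2,-1]$, and also on $[-2,-1]$ if $\mu$ is large. The expressions of $W$ for $t\le-2$ and $t\ge0$ then give $\dot W\le-cW/(1+t_-)$ on $\R$.

Let $X$ solve $\dot X=(A+BYW^{-1})X$ with $X(0)=X_0$, and put $V:=YW^{-1}X$. The matrices $XX^T$ and $W$ solve the same linear equation and agree at $0$, so $XX^T=W$. This gives the first inequality in \eqref{eq:frame}. For $t\ge0$ we have $YW^{-1}=K$, as required.

It remains to consider $t\le-2$. By controllability, for $p\in\R^n$ and $k\in\N$, the quantities
\begin{equation}\label{eq:obs}
\int_k^{k+1}\norme{B^Te^{-A^Ts}p}^2ds,\qquad\int_k^{k+1}\norme{e^{-A^Ts}p}^2ds,\qquad\norme{e^{-A^Tk}p}^2
\end{equation}
are comparable, uniformly in $k$ and $p$. Let $A_{\rm nil}$ be the nilpotent part of $A$. The semisimple part generates a bounded semigroup, so $\Vert e^{-A_{\rm nil}^Ts}p\Vert\le C\Vert e^{-A^Ts}p\Vert$ for $s\ge0$. The map $s\mapsto e^{-A_{\rm nil}^Ts}p$ is a polynomial of degree less than $n$ with value $p$ at $0$. By rescaling and equivalence of norms, the integral of its squared norm on $[0,L]$ is at least $cL\norme p^2$. Since $w(t+s)\ge c|t|$ for $0\le s\le|t|/2$, we obtain $W(t)\ge ct^2\,\Id$. This is the second inequality in \eqref{eq:frame}.

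Next, $AW_2A^T\le CW_2$. Indeed, the contribution of $[k,k+1]$ to $p^TAW_2A^Tp$ is at most $Cw(t+k)\Vert e^{-A^Tk}p\Vert^2$. For $k\ge1$, by \eqref{eq:obs} and the monotonicity of $w$, this is at most $C$ times the contribution of $[k-1,k]$ to $p^TW_2p$. For $k=0$, compare with $[0,1]$, using $w(t)\le Cw(t+1)$. Hence $X^{-1}AX$ is bounded. Finally, $V=-\mu wB^TX^{-T}$ is bounded, hence so is $G=X^{-1}AX+X^{-1}BV$, and so is $\dot V=-\mu B^TX^{-T}(\dot w\,\Id-wG^T)$.
\end{proof}

From now on $(X,V)$ denotes this frame. By variation of constants and the assumption on the spectrum of $A$,
\begin{equation}\label{eq:growth}
\norme{X(t)}\le Ce^{\lambda|t|},\qquad t\le0.
\end{equation}

\subsubsection{Filtering the frame}
In case a), fix $\beta>\lambda$ and $a$ with $r\beta<a<\Lambda$. In the other cases take $\beta=a=2\lambda$. Let $L^1_a$ be the space of real functions that are integrable against the submultiplicative weight
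$$\varrho(s):=e^{as_+}(1+s_-)^n .$$
For $\kappa\in L^1_a$, define
\begin{equation}\label{eq:filter}
\tilde X(t):=\int_\R X(t-s)\,e^{Ss}\kappa(s)\,ds,\qquad \tilde V(t):=\int_\R V(t-s)\,e^{Ss}\kappa(s)\,ds .
\end{equation}
Time shifts and right multiplications preserve the equation of the plant, so $\dot{\tilde X}=A\tilde X+B\tilde V$. The difficulty is that the margin in \eqref{eq:frame} vanishes as $t\to-\infty$. We overcome it by using a filter that leaves the free motions of the plant unchanged.

\begin{lem}\label{lem:filter}
Let $\mathcal V$ be a dense subspace of $L^1_a$ made of smooth functions with integrable derivatives. Given $\eps_0>0$, there is $\kappa\in\mathcal V$ such that $(\tilde X,\tilde V)$ is a frame and $\Vert X^{-1}\tilde X-\Id\Vert\le\eps_0$ on $\R$.
\end{lem}
\begin{proof}
Let $\mathcal E$ be the span of the products of an entry of $e^{-As}$ with an entry of $e^{Ss}$. It is finite-dimensional and its elements are $O(\varrho)$. Integration maps $L^1_a$ continuously onto the dual of $\mathcal E$. By density it maps $\mathcal V$ onto this dual, and we fix a linear right inverse with values in $\mathcal V$.

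For $\eps\in(0,1)$, approximate $\gamma_\eps:=\eps^{-1}\mathbf 1_{[0,\eps]}$ within $\eps$ by an element of $\mathcal V$, and correct this element with the right inverse. We get $\kappa\in\mathcal V$ such that
\begin{equation}\label{eq:mom}
\norme{\kappa-\gamma_\eps}_{L^1_a}\le C\eps,\qquad\int_\R\varphi\kappa=\varphi(0)\quad\text{for all }\varphi\in\mathcal E .
\end{equation}
In this proof constants do not depend on $\eps$. If a matrix function $Z$ satisfies $\norme Z\le C\varrho$ on $\R$ and $\norme{Z'}\le C$ on $[0,1]$, then
\begin{equation}\label{eq:approx}
\int_\R Z(s)\kappa(s)\,ds=Z(0)+O(\eps).
\end{equation}
Set $E:=\tilde X-X$. We claim that
\begin{equation}\label{eq:E}
\Vert X^{-1}E\Vert+\Vert X^{-1}\dot E\Vert\le\frac{C\eps}{1+t_-}\quad\text{on }\R.
\end{equation}
For $t\le0$, apply \eqref{eq:approx} to
$$Z(s)=\big(X(t-s)-e^{-As}X(t)\big)e^{Ss}=-\int_0^se^{-A(s-\sigma)}BV(t-\sigma)\,d\sigma\;e^{Ss}.$$
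The required bounds are uniform in $t$ because $V$ is bounded. By \eqref{eq:mom}, $\int Z\kappa=E(t)$, so $E=O(\eps)$. The choice $Z(s)=V(t-s)e^{Ss}$ gives $\tilde V-V=O(\eps)$. Hence $\dot E=AE+B(\tilde V-V)=O(\eps)$, and \eqref{eq:E} follows from \eqref{eq:frame}.

For $t\ge0$, we have
\begin{equation}\label{eq:trans}
\norme{X(t)^{-1}X(t-s)}\le Ce^{as_+},\qquad s\in\R.
\end{equation}
Indeed, this matrix equals $e^{-G_0s}$ if $s\le t$. If $s>t$, use \eqref{eq:growth} and $\Vert X(t)^{-1}\Vert\le Ce^{at}$. Recall that $G$ is smooth, bounded, and constant on $[0,\infty)$. We can thus apply \eqref{eq:approx} to $X(t)^{-1}X(t-s)e^{Ss}$ and to $X(t)^{-1}X(t-s)G(t-s)e^{Ss}$, which proves \eqref{eq:E}.

Now $\tilde X=X(\Id+X^{-1}E)$ and
$$\tilde G:=\tilde X^{-1}\dot{\tilde X}=(\Id+X^{-1}E)^{-1}(G+X^{-1}\dot E)=G+O\Big(\frac{\eps}{1+t_-}\Big).$$
So \eqref{eq:frame} persists for small $\eps$. The map $\tilde V$ is bounded and smooth, and $\tilde X$ is smooth by the differential equation.
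\end{proof}

The spaces $\mathcal V$ come from the next two lemmas, proved in the Appendix.

\begin{lem}\label{lem:ker}
If $0<a<\Lambda$, there is a dense subspace of $L^1_a$ whose elements are smooth and satisfy $|\kappa^{(j)}(t)|\le C_{\kappa,\xi}R_je^{-\xi t}$ for all $j$, all $t$ and all $\xi$ with $|\xi-a/2|<\Lambda/2$.
\end{lem}

\begin{lem}\label{lem:keran}
If $0<\lambda<\Lambda_{\rm an}$, there is a dense subspace of $L^1_{2\lambda}$ whose elements are smooth and satisfy, with constants depending on $\kappa$ and $S$,
$$\int_\R\norme{\big(e^{St}\kappa(t)\big)^{(j)}}dt\le\min(CR_j,\,C^{j+1}j!),\qquad \kappa(t)=\sum_{k\ge1}c_ke^{-(2k+1)\lambda t}\ \text{ for large }t,$$
where $|c_k|\le C^k$.
\end{lem}

We use Lemma~\ref{lem:ker} in cases a) and b), and Lemma~\ref{lem:keran} in case d). Note that the open range of $\xi$ in Lemma~\ref{lem:ker} contains $[0,a]$. In case c), $\mathcal V$ is the space of compactly supported smooth functions with $|\kappa^{(j)}|\le C_\kappa R_j$. It is dense, by mollification with the densities of (R3).

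Let $(\tilde X,\tilde V)$ be given by Lemma~\ref{lem:filter} with $\eps_0=1/2$, and let $\nu$ be its feedback \eqref{eq:nu}. In all cases, differentiating the kernel in \eqref{eq:filter} gives $\Vert\tilde V^{(j)}\Vert\le C_1R_j$ for a constant $C_1$. Dividing the frame by $C_1$ replaces $\nu(x)$ by $\nu(C_1x)/C_1$ and makes all the controls satisfy the bounds $R_j$. It changes neither the regularity of $\nu$ nor its differential at the origin. By Lemma~\ref{lem:siss}, it only remains to show that $\nu$ has the announced regularity and that $\nu'(0)=K$.

\subsubsection{Regularity of the feedback}
In cases a), b) and c) we have $S=0$. Since $V=KX$ on $[0,\infty)$,
$$\nu(x)-Kx=D(\tau)\theta,\qquad D(t):=\int_{-\infty}^0(V-KX)(\sigma)\,\kappa(t-\sigma)\,d\sigma ,$$
where $(\tau,\theta)$ are the coordinates of the filtered frame.

\paragraph{Cases a) and b).} All the derivatives of $\kappa$ belong to $L^1_a$. By \eqref{eq:growth}, each derivative of $D$ is $O(e^{-at})$ as $t\to+\infty$. By \eqref{eq:trans}, each $G_k:=\tilde X^{-1}\tilde X^{(k)}$ is bounded on $[0,\infty)$. Since $\dot G_k=G_{k+1}-G_1G_k$, each derivative of $\tilde G=G_1$ is bounded there. As $\frac{d}{dt}\tilde X^{-1}=-\tilde G\tilde X^{-1}$, each derivative of $\tilde X^{-1}$ is $O(e^{\beta t})$.

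By \eqref{eq:coord}, each $\partial/\partial x_i$ is therefore a vector field on $[0,\infty)\times\mathbb S$ whose coefficients, and all their derivatives, are $O(e^{\beta\tau})$. It follows that the partial derivatives of order $k$ of $\nu(x)-Kx$ are $O(e^{(k\beta-a)\tau})$. In case a) they tend to zero with $x$ for all $k\le r$. Hence $\nu$ is of class $C^r$ and $\nu'(0)=K$. In case b), Lemma~\ref{lem:ker} applies with every $\xi$, so the derivatives of $D$ decay faster than any exponential. The same conclusion then holds for all $r$.

\paragraph{Case c).} Here $D(t)=0$ for large $t$, so $\nu(x)=Kx$ near the origin.

\paragraph{Case d).} The factorial bound of Lemma~\ref{lem:keran} shows that $\tilde V$ is analytic. So is $\tilde X$, by the differential equation, and $\nu$ is analytic away from the origin. Put $\psi(s):=e^{\lambda s}\kappa(s)$, so that $e^{Ss}\kappa(s)=e^{G_0s}\psi(s)$. Then
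$$\tilde X(t)e^{-G_0t}=X_0\int_\R\psi+\int_{-\infty}^0\big(X(\sigma)e^{-G_0\sigma}-X_0\big)\psi(t-\sigma)\,d\sigma .$$
The bracket is bounded, by \eqref{eq:growth}, and $\psi(s)=\sum_{k\ge1}c_ke^{-2k\lambda s}$ for large $s$. We integrate term by term and treat $\tilde V$ in the same way. For large $t$ this gives
$$\tilde X(t)=\mathcal X(e^{-2\lambda t})e^{G_0t},\qquad\tilde V(t)=\mathcal U(e^{-2\lambda t})e^{G_0t},$$
where $\mathcal X$ and $\mathcal U$ are convergent power series and $\mathcal U(0)=K\mathcal X(0)$. The matrix $e^{G_0t}$ is a multiple of an orthogonal one, so $\Vert X_0^{-1}\mathcal X(0)-\Id\Vert\le\eps_0$ and $\mathcal X(0)$ is invertible. The vector $z:=e^{G_0\tau}\theta$ satisfies $\norme z^2=e^{-2\lambda\tau}$. Near the origin we thus have
$$x=\mathcal X(\norme z^2)z,\qquad\nu(x)=\mathcal U(\norme z^2)z .$$
By the analytic inverse function theorem, $\nu$ is analytic at the origin and $\nu'(0)=K$. This completes the proof of Proposition~\ref{prop:cons}.

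\section{Appendix}
\subsection{Classical results}
\begin{itemize}
\item[(R1)] (Favard--Akhiezer--Krein, \cite[Chapter V]{Ach}.) If $f:\R\to\R$ is bounded and $|f^{(j)}|\le L$ with $j\ge1$, then for each $\Omega>0$ there is an entire function $g$ of exponential type at most $\Omega$ with $\sup_\R|f-g|\le\frac\pi2L\Omega^{-j}$. Every entire function $g$ of exponential type at most $\Omega$ that is bounded on $\R$ is bounded on horizontal strips and satisfies \cite[Chapter 6]{Boas}
$$\log|g(t_0\pm i)|\le\Omega+\frac1\pi\int_\R\frac{\log|g(t)|}{1+(t-t_0)^2}\,dt .$$
\item[(R2)] (Consequence of Carleman's formula, \cite[Theorem 1.2.2]{Boas}.) If $\Psi\not\equiv0$ is holomorphic on a neighbourhood of $\re s\ge0$ and $|\Psi(s)|\le Ce^{C|s|}$ on this half-plane, then $\int_1^\rho(y^{-2}-\rho^{-2})\log|\Psi(iy)\Psi(-iy)|\,dy$ is bounded below as $\rho\to\infty$.
\item[(R3)] (Denjoy--Carleman, \cite{Man}, \cite[Section 1.3]{Hor}.) If $I(\infty)=\infty$, a smooth function on $\R$ with $|f^{(j)}|\le CR_j$ that vanishes on an interval is zero. If $I(\infty)<\infty$, every neighbourhood of $0$ supports a smooth probability density $\kappa$ with $|\kappa^{(j)}|\le C_\kappa R_j$.
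\item[(R4)] (Strong stable manifold, \cite[Chapter 13]{CL}.) Let $F$ be of class $C^1$ with $F(0)=0$. If $F'(0)$ has an eigenvalue with real part less than $-\alpha<0$, then $\dot x=F(x)$ has a nonzero solution which is $O(e^{-\alpha t})$.
\item[(R5)] (Poincar\'e--Lyapunov, see \cite{CFL}.) Let $F$ be real analytic near $0$ with $F(0)=0$, and let $F'(0)v=\zeta v$ with $\re\zeta<0$. Suppose that no $k\zeta+l\bar\zeta$ with $k,l\in\N$, $k+l\ge2$, is an eigenvalue of $F'(0)$. Then there is a real-valued convergent series $P(z)=zv+\bar z\bar v+\sum_{k+l\ge2}p_{kl}z^k\bar z^l$ such that $P(e^{\zeta t}z)$, $t\ge0$, solves $\dot x=F(x)$ for all small $z\in\mathbb C$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:hur}}
By stability, $J:=A+B\nu'(0)$ has no eigenvalue with positive real part. Suppose that $p^*J=i\omega p^*$ for a unit vector $p$, taken real if $\omega=0$. Apply the disturbance $e(t)=\delta\re(e^{i\omega t}p)$. For large $t$ we have $\norme{x(t)}\le N\delta$, so $z:=e^{-i\omega t}p^*x$ satisfies
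$$\dot z=e^{-i\omega t}p^*e(t)+o(\delta),$$
where the last term is uniform in large $t$ as $\delta\to0$. The first term has a real mean value at least $\delta/2$. For small $\delta$, the function $z$ is then unbounded, a contradiction.

\subsection{Proof of Lemma \ref{lem:uniq}}
We may assume that $f$ is real. Choose $\Lambda/\pi<\ell<\ell'<a/\pi$. There are arbitrarily large $j$ with $R_j\le(\ell\log j)^j$. For such $j$, (R1) gives an entire function $g_j$ of exponential type at most $\ell'\log j$ with
$$\sup_\R|f-g_j|\le Ce^{-aL_j},\qquad L_j:=\frac ja\log\frac{\ell'}{\ell}.$$
Hence $\log|g_j(t)|\le C-a\min(t_+,L_j)$ on $\R$. For $t_0\in\R$ and $b:=1+|t_0|$,
$$\int_\R\frac{\min(t_+,L_j)}{1+(t-t_0)^2}\,dt\ge\int_0^{L_j}\frac{t\,dt}{(t+b)^2}\ge\log\frac{L_j}{b}-1 .$$
The inequality in (R1) yields
$$|g_j(t_0\pm i)|\le C\,j^{\,\ell'-a/\pi}(1+|t_0|)^{a/\pi}.$$
The maximum principle for $g_j(z)e^{-z^2}$ on the strip $|\operatorname{Im}z|\le1$ then gives $|g_j(t)|\le Cj^{\,\ell'-a/\pi}e^{t^2}$ on $\R$. So $g_j\to0$ pointwise along the chosen indices. Since $g_j\to f$, we conclude that $f\equiv0$.

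\subsection{Proof of Lemma \ref{lem:ker}}
Set $\sigma:=\pi/\Lambda\ge0$ and let $\eta>\sigma$. For large $j$ we have $R_j^{1/j}\ge(\log j)/\eta$. For large $y$, the indices $j\ge e^{\eta y}$ therefore satisfy $y^j\le R_j$. Since $\inf_jR_j>0$, it follows that $M(y)\le C+e^{\eta y}\log y$ for large $y$. As $\eta>\sigma$ is arbitrary,
$$C_\eta:=\sup_{y\ge0}\big(\log(1+yM(y))-\eta y\big)$$
is finite and nonnegative for every $\eta>\sigma$. The function $\ell(y):=\inf_{\sigma<\eta\le\sigma+1}(C_\eta+\eta y)$ is concave and Lipschitz on $[0,\infty)$. Its slope tends to $\sigma$, and $yM(y)\le e^{\ell(y)}$.

Define the even entire function
$$L(z):=\frac1{\sqrt\pi}\int_\R\ell(|t|)\,e^{-(z-t)^2}dt .$$
The difference $L(y)-\ell(|y|)$ is bounded on $\R$. By dominated convergence, $L'(y+i\xi)\to\pm\sigma$ as $y\to\pm\infty$, uniformly for bounded $\xi$. Hence $L(y+i\xi)=L(y)\pm i\sigma\xi+o(1)$. Put $Q(s):=\exp L(i(a/2-s))$, which is real on $\R$. On a closed substrip of $|\re s-a/2|<\Lambda/2$, the number $\sigma|\re s-a/2|$ stays below a constant less than $\pi/2$. On such a substrip we thus have
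\begin{equation}\label{eq:Q}
\re Q(\xi+iy)\ge c\,e^{\ell(|y|)}-C .
\end{equation}
For $\delta,\eps\in(0,1]$, define the real function
$$\kappa_{\delta,\eps}(t):=\frac1{2\pi i}\int_{\re s=\xi}\exp\big(\delta s^2-\eps Q(s)-st\big)\,ds,\qquad|\xi-a/2|<\Lambda/2 .$$
It does not depend on $\xi$. We have $|s|^j\le(R_j/R_0)e^{M(|s|)}$, and $M(|s|)=o(e^{\ell(|y|)})$ along the line of integration. So \eqref{eq:Q} gives $|\kappa_{\delta,\eps}^{(j)}(t)|\le CR_je^{-\xi t}$.

Let $\mathcal V$ be the span of all translates of the functions $\kappa_{\delta,\eps}$. Use dominated convergence on one line $\xi<0$ and one line $\xi>a$. It shows that, as $\eps\to0$, $\kappa_{\delta,\eps}$ tends in $L^1_a$ to the centred Gaussian density of variance $2\delta$. These densities form an approximate identity in $L^1_a$, so their translates span a dense subspace. Hence $\mathcal V$ is dense.

\subsection{Proof of Lemma \ref{lem:keran}}
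Choose $q>1$ and $b$ with $q^2/\Lambda_{\rm an}<b<1/\lambda$, and set $M_1(t):=M(q^2t)$. There is $b'<b$ such that
\begin{equation}\label{eq:M1}
\frac2\pi\int_1^\rho\frac{M_1(t)}{t^2}\,dt\le b'\log\rho+C,\qquad\rho\ge1 .
\end{equation}
As $M_1$ is nondecreasing on $[0,\infty)$, this implies $M_1(t)\le Ct\log(2t)$ for $t\ge1$. For $z=\xi+iy$ with $\xi>0$, let
$$h(z):=\frac\xi\pi\int_{|t|\ge1}M_1(t)\Big(\frac1{t^2}-\frac1{|z-it|^2}\Big)dt .$$
The bracket is $O(|z|/|t|^3)$ for $|t|\ge2|z|$. Thus $h$ is well defined, harmonic and even in $y$. For $\xi\ge1$ and $N\ge2$, the range $|t|\ge N|z|$ contributes at most $C\xi\log(2N|z|)/N$ in absolute value, with $C$ independent of $N$. Fix $N$ large. Then \eqref{eq:M1} gives, for $\xi\ge1$,
\begin{equation}\label{eq:h}
h(z)\le b\,\xi\log|z|+C\xi-\frac\xi\pi\int_{1\le|t|\le N|z|}\frac{M_1(t)}{|z-it|^2}\,dt .
\end{equation}
Now let $\xi\ge1$ stay bounded and let $|y|$ be large. The Poisson kernel $\xi/(\pi|z-it|^2)$ has total mass $1$. It has mass $1-O(1/|y|)$ between $y/q$ and $2y$, where $M_1\ge M(qy)$. Therefore
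\begin{equation}\label{eq:h2}
-C|y|\log|y|\le h(z)\le-M(qy)+C\log|y| .
\end{equation}

Let $H$ be holomorphic on $\xi>0$, real on the real axis, with $\re H=h$. For $\re s\ge-\lambda$, put $z:=s+\lambda+1$ and
$$\Phi(s):=e^{H(z)}\,z^{-bz}\,\frac{s^2-\lambda^2}{\cos(\pi s/(2\lambda))} .$$
This function has no zeros. Its poles are simple and located at $(2k+1)\lambda$, $k\ge1$. We have $|z^{-bz}|\le\exp(-b\xi\log|z|+\pi b|y|/2)$ and $b<1/\lambda$. By \eqref{eq:h2}, on the strip $-\lambda\le\re s\le5\lambda/2$ and for large $|y|$,
\begin{equation}\label{eq:Phi}
e^{-C|y|\log|y|}\le|\Phi(s)|\le e^{-M(qy)-c|y|}.
\end{equation}
Define the real function $\kappa_0(t):=\frac1{2\pi i}\int_{\re s=0}\Phi(s)e^{-st}ds$, and let $\mathcal V$ be the span of its translates. It suffices to check the two stated properties for $\kappa_0$, and then density.

The entries of $e^{St}$ are linear combinations of finitely many functions $e^{i\omega t}$. Differentiating $e^{i\omega t}\kappa_0$ $j$ times multiplies the integrand by $(i\omega-s)^j$, and $|i\omega-s|\le q|y|$ for large $|y|$. Move the line of integration to either edge of the strip and use \eqref{eq:Phi}. The factor $e^{-M(qy)}$ gives the bound $CR_j$, and the factor $e^{-c|y|}$ gives the bound $C^{j+1}j!$. Both come with the factor $\min(e^{\lambda t},e^{-5\lambda t/2})$. This proves the first property and shows that $\kappa_0\in L^1_{2\lambda}$.

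By \eqref{eq:h}, $|e^{H(z)}z^{-bz}|\le e^{C\xi+\pi b|y|/2}$. The residue of $\Phi$ at $(2k+1)\lambda$ is thus at most $C^k$ in modulus, and $|\Phi|\le C^ke^{-c|y|}$ on the line $\re s=2k\lambda$, for $k\ge1$. Move the line of integration to $\re s=2k\lambda$. The remaining integral is at most $C^ke^{-2k\lambda t}$, which tends to zero as $k\to\infty$ if $t$ is large. This gives the series.

Finally, let $\gamma$ be a Gaussian density. By the lower bound in \eqref{eq:Phi}, $\hat\gamma/\Phi$ is holomorphic on the strip and is $O(e^{-cy^2})$ there. It is therefore the transform of some $\chi\in L^1_{2\lambda}$, and $\gamma=\chi*\kappa_0$. As the weight is submultiplicative, this convolution lies in the closure of $\mathcal V$. Gaussian densities span a dense subspace, so $\mathcal V$ is dense.

\begin{thebibliography}{99}
\bibitem{Ach} N. I. Achieser, \emph{Theory of Approximation}. Ungar, 1956.
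\bibitem{Boas} R. P. Boas, \emph{Entire Functions}. Academic Press, 1954.
\bibitem{CFL} X. Cabr\'e, E. Fontich and R. de la Llave, ``The parameterization method for invariant manifolds III: overview and applications,'' \emph{J. Differential Equations}, vol. 218, 2005.
\bibitem{Chi} Y. Chitour, ``Stabilisation of the complex double integrator by means of a saturated linear feedback,'' arXiv:2104.06302, 2021.
\bibitem{CL} E. A. Coddington and N. Levinson, \emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.
\bibitem{FP} R. Freeman and L. Praly, ``Integrator backstepping for bounded controls and control rates,'' \emph{IEEE Trans. Automat. Control}, vol. 43, 1998.
\bibitem{Fuchs} W. H. J. Fuchs, ``On the closure of $\{e^{-t}t^{a_\nu}\}$,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 42, 1946.
\bibitem{Fuller} A. T. Fuller, ``In-the-large stability of relay and saturating control systems with linear controllers,'' \emph{Internat. J. Control}, vol. 10, 1969.
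\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{Kom} V. Komornik, ``Rapid boundary stabilization of linear distributed systems,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.
\bibitem{Koo} P. Koosis, \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.
\bibitem{Kor} V. I. Korobov, ``A general approach to the solution of the bounded control synthesis problem in a controllability problem,'' \emph{Mat. Sb.}, vol. 109, 1979.
\bibitem{LCC0} J. Laporte, A. Chaillet and Y. Chitour, ``Global stabilization of multiple integrators by a bounded feedback with constraints on its successive derivatives,'' arXiv:1503.06364, 2015.
\bibitem{LCC1} J. Laporte, A. Chaillet and Y. Chitour, ``Global stabilization of classes of linear control systems with bounds on the feedback and its successive derivatives,'' arXiv:1507.00184, 2015.
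\bibitem{LCC} J. Laporte, A. Chaillet and Y. Chitour, ``Global stabilization of linear systems with bounds on the feedback and its successive derivatives,'' arXiv:1604.03003, 2016.
\bibitem{Lin} Z. Lin, ``Semi-global stabilization of linear systems with position and rate-limited actuators,'' \emph{Systems Control Lett.}, vol. 30, 1997.
\bibitem{Man} S. Mandelbrojt, \emph{S\'eries adh\'erentes, r\'egularisation des suites, applications}. Gauthier-Villars, 1952.
\bibitem{Meg} A. Megretski, ``$L_2$ BIBO output feedback stabilization with saturated control,'' in \emph{Proc. 13th IFAC World Congress}, 1996.
\bibitem{Neyt} L. Neyt, ``Optimal Beurling--H\"ormander-type uncertainty principles and nontriviality of Gelfand--Shilov spaces,'' arXiv:2611.26041, 2026.
\bibitem{SSY} H. J. Sussmann, E. D. Sontag and Y. Yang, ``A general result on the stabilization of linear systems using bounded controls,'' \emph{IEEE Trans. Automat. Control}, vol. 39, 1994.
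\bibitem{Teel} A. R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Systems Control Lett.}, vol. 18, 1992.
\bibitem{WCM} W. Weng, Y. Chitour and P. Mason, ``Finite-time stabilization of linear systems via optimal control,'' arXiv:2607.22191, 2026.
\bibitem{XZ} Q. Xie and B. Zhou, ``Semi-global exact prescribed-time stabilization of linear systems by bounded linear time-varying feedback,'' arXiv:2609.07281, 2026.
\end{thebibliography}
\end{document}
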